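# Rigidity of Radial AC Power Flow: What Time-Invariant Bus-Wise Encryption Can and Cannot Hide

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent reinforcement learning scheme for networked microgrids broadcasts bus injections and voltage magnitudes after passing them through secret time-invariant maps. This paper asks what such maps hide from an agent who knows neither the maps nor the network. We assume a balanced radial feeder with a fixed substation voltage, exact data from all other buses, and freely varying injections. First, for feeders of depth at least four and arbitrary $C^1$ diffeomorphisms acting bus by bus, we determine all explanations of the set of broadcasts. The tree is revealed up to exchanging buses with their own leaves, each non-leaf voltage up to a scale, and the injections up to an explicit family of transformations. Second, if moreover there are no shunts and each quantity is encrypted separately by an increasing map, only one power scale, common to all buses, stays hidden. Third, consider a constant additive mask on a shunt-free feeder of any size. For almost all admittances and operating points, six snapshots determine the mask, the tree and the admittances, and six is the least such number. Eighteen generic snapshots allow recovery by linear algebra. Fourth, a map that mixes three consecutive buses of an unbranched section can locally hide the middle one.**

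***Index Terms*—Microgrids, Distribution network, Privacy, Power flow manifold, Identifiability, Blind calibration.**

## I. Introduction

In the coordination method of Cui et al. [1], each microgrid (MG) conditions its policy on the state of the whole distribution network. This state contains the active injection, reactive injection and voltage magnitude of every bus except the substation. For privacy, each agent applies a secret, lossless, time-invariant function before the state is broadcast. The implemented function adds a fixed random vector, and [1] states that other agents cannot undo it.

The linearized power flow model [2] supports this view. There the states form an affine subspace, so a mask parallel to the subspace is invisible. All injection offsets are then hidden, even from someone who knows the network. The true states, however, lie on a curved manifold. This raises the question studied here: *under AC power flow, how much can any time-invariant local encryption hide?*

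We make the following contributions for radial feeders with exact and sufficiently varied data. (i) For arbitrary $C^1$ keys acting bus by bus, on feeders of depth at least four, we find the remaining ambiguity exactly (Theorem 1). (ii) For increasing scalar keys on such feeders without shunts, the ambiguity is a single number (Corollary 1). (iii) For the mask of [1] on shunt-free feeders, we give a decoding algorithm (Theorem 2) and prove that the generic snapshot requirement is exactly six (Theorem 3). (iv) We show that keys mixing several buses can escape these results (Proposition 1).

The results also show that uncalibrated meters on such a feeder can calibrate one another without a trusted reference. They concern identifiability, and we make no claim about sensitivity to noise.

## II. Literature Review

Grid identification from calibrated data is surveyed in [3]. With phasors, the admittance matrix solves a linear problem [4], and $N-1$ generic snapshots are necessary and sufficient for $N$ nodes when nothing is known about the graph [5]. Without angles, radial grids are learned from a linearized model in [6] and from the branch flow model in [7]. The leaf-to-root sweep that we use is standard in this area [7]. Generic Jacobian ranks over several snapshots are used for load observability in [8]. Recently, the power flow manifold has been evaluated from local data [9], and the structural identifiability of an AC measurement manifold has been studied for blind data injection attacks [10]. These works read the measurements in their true coordinates.

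Meter calibration is combined with state estimation on a known network in [11]. It is combined with line parameter estimation in [12], using phasors and a reference-quality meter.

The closest results in method concern linear subspaces. Blind calibration [13] recovers sensor gains, but not offsets along the signal subspace. Lyu and Fu [14] remove unknown scalar distortions of a generic subspace up to affine maps, by differentiating a functional equation. We borrow this general idea. Our manifold is curved, sparse and unknown, our distortions are three-dimensional, and the offsets become identifiable. Lemma 2 is a local two-map relative of classical theorems on maps that preserve equality of distances [15].

To our knowledge, neither the classification under bus-wise maps nor the snapshot count under unknown offsets has been obtained before.

## III. Nomenclature

### A. Parameters

| Symbol | Meaning |
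|---|---|
| $T,\ Y$ | Tree on the buses $0,\dots,n$, and admittance matrix. |
| $h,\ p(k)$ | The bus adjacent to the substation $0$, and the parent of bus $k$. |
| $a_k$ | The complex conjugate of $Y_{k,p(k)}$. |
| $C,\ B_k$ | The non-leaf buses other than $0$, and the cluster of $k\in C$. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $v_k,\ V_k$ | Voltage phasor and its magnitude. |
| $\varphi_k$ | The angle $\arg v_k-\arg v_{p(k)}$. |
| $S_k=P_k+\mathrm jQ_k$ | Power injection. |
| $x_k=(S_k,V_k)$ | State of bus $k$. |
| $u=(V_k,\varphi_k)_{k=1}^n$ | Operating point. |

For $\sigma=\pm1$, the symbol $z^\sigma$ means $z$ if $\sigma=1$ and $\bar z$ if $\sigma=-1$. A *similarity* is a real-linear map $z\mapsto cz^\sigma$ with $c\ne0$, and $\sigma$ is its orientation. Primes mark a second explanation, never derivatives.

## IV. Problem Formulation

### A. The Feeder

A *feeder* consists of a tree $T$ on $\{0,\dots,n\}$, $n\ge2$, in which bus $0$ has exactly one neighbor, and a complex symmetric matrix $Y$ whose off-diagonal entries are nonzero exactly on the lines of $T$. It is *shunt-free* if the rows of $Y$ sum to zero. Its *depth* is the largest number of lines between a bus and bus $0$.

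We fix $v_0=1$. The power flow equations $S_k=v_k\overline{(Yv)_k}$ become

$$K_k:=\frac{S_k}{V_k}-\bar Y_{kk}V_k=a_kV_{p(k)}e^{\mathrm j\varphi_k}+\sum_{l:\,p(l)=k}a_lV_le^{-\mathrm j\varphi_l}.\tag{1}$$

Given $x=(x_1,\dots,x_n)$, one solves (1) for the angles from the leaves upward. Hence the states $x(u)$ form an embedded $2n$-dimensional manifold $M_Y\subset\mathbb R^{3n}$ with coordinates $u$.

### B. The Encryption Problem

A *key* for bus $k$ is a $C^1$ diffeomorphism $f_k$ between open subsets of $\mathbb R^3$. An agent receives $f(x)=(f_1(x_1),\dots,f_n(x_n))$ without error. It knows neither $T$, $Y$ nor the keys, and it receives no angles. The mask of [1] is the case in which each $f_k$ is a translation. The other entries of the state in [1], such as forecasts, are not used here.

**Assumption 1.** *The feeder has depth at least four, and the operating points fill a nonempty convex open set $\Omega$, which may be arbitrarily small.*

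Where the power flow Jacobian is nonsingular, the second condition means that the $2n$ injections can vary freely in a small region. No statistical independence is needed. Buses with a fixed injection or a fixed power factor are excluded.

Suppose that another feeder $Y'$ with keys $f'$ explains all the broadcasts, that is, $f(x(\Omega))\subset f'(M_{Y'})$. Then the maps $g_k=(f_k')^{-1}\circ f_k$ are $C^1$ diffeomorphisms, and their product $g$ satisfies

$$g(x(\Omega))\subset M_{Y'}.\tag{2}$$

We call such a $g$ an *equivalence*. Every equivalence in turn gives another explanation, so the equivalences describe exactly what stays hidden.

## V. Rigidity under Bus-Wise Keys

### A. The Cluster Form

For $k\in C$, the *cluster* $B_k$ consists of its *center* $k$ and the children of $k$ that are leaves. Put $\zeta_k=K_k$, and put $\zeta_m=-a_mV_me^{-\mathrm j\varphi_m}$ for a leaf $m\in B_k$. At such a leaf $K_m=a_mV_ke^{\mathrm j\varphi_m}$, so $x_m\mapsto(V_k,\zeta_m)$ is a smooth change of coordinates.

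Thus every bus $m\in B_k$ acts as a meter that reads $(V_k,\zeta_m)$, and

$$Z_k:=\sum_{m\in B_k}\zeta_m=a_kV_{p(k)}e^{\mathrm j\varphi_k}+\sum_{l\in C:\,p(l)=k}a_lV_le^{-\mathrm j\varphi_l}.\tag{3}$$

This form does not distinguish a center from its leaves.

For the induction we consider any *cluster system*. It consists of a tree on $C\cup\{0\}$ in which $0$ has one child, numbers $a_k\ne0$, and disjoint nonempty sets $B_k$ of meters obeying (3), with $V_0=1$. We call $k$ *terminal* if it has no child in $C$, and then we require $|B_k|\ge2$.

The readings form a manifold whose dimension is twice the number of meters. Its coordinates are $(V_k,\varphi_k)_{k\in C}$ together with all but any one of the $\zeta_m$ in each cluster. A *piece* is a nonempty open subset of this manifold. An equivalence between two systems on the same meters is a product of meter-wise $C^1$ diffeomorphisms that maps a piece into the second manifold. Its image is a piece, because the dimensions agree.

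A point is *regular* if $a_ke^{\mathrm j\varphi_k}$ and $a_le^{-\mathrm j\varphi_l}$ are linearly independent over $\mathbb R$ whenever $k,l\in C$ and $p(l)=k$. The angles $\varphi_k,\varphi_l$ then move $Z_k$ with rank two. Regular points are open and dense, so we may shrink a piece until it and its image are regular.

For a set $A$ of meters, let $\mathcal D(A)$ be the span of the differentials of their readings. Equivalences preserve these spaces.

### B. Theoretical Results

The first lemma shows that no key can disguise the clusters.

**Lemma 1.** *At a regular point of a cluster system:*

*(a) For $m\notin B_k$, we have $\mathcal D(B_k)\cap\mathcal D(m)\ne0$ if and only if $k$ is terminal and $m\in B_{p(k)}$.*

*(b) Two meters $m_1\ne m_2$ lie in the same cluster if and only if $\mathcal D(m_1)\cap\mathcal D(m_2)\ne0$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Let $G,F$ be $C^1$ maps from open discs of $\mathbb C$ into $\mathbb C$, with invertible derivatives. Suppose that $|G(\zeta)+F(\xi)|$ depends only on $|\zeta+\xi|$. Then $G$ and $F$ are affine with the same linear part $L$, which is a similarity, and $G(\zeta)+F(\xi)=L(\zeta+\xi)$.*

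*Proof.* See Appendix B. □

The next lemma removes one terminal cluster.

**Lemma 3.** *Consider an equivalence of cluster systems with $|C|\ge2$. Let $k$ be terminal and $p=p(k)$. The second system has the same clusters, and $k$ is terminal in it with parent $p$. On a smaller piece,*

$$V_k'=r_k(V_k),\qquad V_p'=t_pV_p,\qquad\varphi_k'=\sigma_k\varphi_k+\gamma_k(V_k),\tag{4}$$

$$\zeta_m'=L_k(V_k)\zeta_m+\psi_m(V_k)\quad(m\in B_k),\qquad Z_k'=L_k(V_k)Z_k,\tag{5}$$

*where $t_p>0$ is constant and $L_k(V_k)$ is a similarity of orientation $\sigma_k$. In both systems, delete $k$ and $B_k$, and add to $B_p$ a meter $k^*$ with $\zeta_{k^*}=-a_kV_ke^{-\mathrm j\varphi_k}$. The reduced systems are again equivalent, with the same maps at the old meters.*

*Proof.* The first claim follows from Lemma 1.

Since $p\ne0$, the total $Z_k=a_kV_pe^{\mathrm j\varphi_k}$ fills an open set. So $V_k$ and the $\zeta_m$, $m\in B_k$, vary independently. The voltage $V_k'$ is a function of each of at least two readings $(V_k,\zeta_m)$. It is therefore a function $r_k(V_k)$, with nonzero derivative.

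Next choose $m\in B_p$. The voltage $V_p'$ is a function $\eta(V_p,\zeta_m)$. It also equals $|Z_k'|/|a_k'|$, which is a function of the readings of $B_k$. We show that $\partial_\zeta\eta=0$.

- If $|B_p|\ge2$, then $\zeta_m$ can be varied while $V_p$ and the readings of $B_k$ stay fixed.
- If $|B_p|=1$, varying $\varphi_p$ fixes these quantities, so $\partial_\zeta\eta$ annihilates the direction $\mathrm ja_pe^{\mathrm j\varphi_p}$. By (3), a small change of $\varphi_p$ can be offset through $(V_k,\varphi_k)$ so that $(V_p,\zeta_m)$ is unchanged. At the same argument, $\partial_\zeta\eta$ thus annihilates two independent directions.

Hence $V_p'=\eta(V_p)$, and $|Z_k'|=|a_k'|\,\eta(|Z_k|/|a_k|)$.

Fix $V_k$ and all but two of the $\zeta_m$ in $B_k$, and absorb the fixed terms into one of the two. Lemma 2, applied to each such pair, gives (5). Then

$$a_k'\,\eta(V_p)e^{\mathrm j\varphi_k'}=L_k(V_k)\big(a_kV_pe^{\mathrm j\varphi_k}\big).\tag{6}$$

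The moduli in (6) show that $\eta$ is proportional to $V_p$. The arguments give the last formula of (4).

The reduced readings obey (3) and fill a piece. By (4), the map $(V_p,\zeta_{k^*})\mapsto(V_p',\zeta'_{k^*})$ is a local $C^1$ diffeomorphism, so it serves as the map at $k^*$. □

We can now determine all equivalences. Primed quantities with index $k\in C$ refer to the center of the cluster $B_k$ in $T'$.

**Theorem 1.** *Under Assumption 1, let $g$ satisfy (2). Then $T$ and $T'$ have the same clusters, joined by the same tree, so they differ only in the choice of centers. There are $\sigma\in\{\pm1\}$, $\rho>0$, constants $t_k>0$, $c_k\in\mathbb C$, $\gamma_k\in\mathbb R$, and $C^1$ functions $\psi_m$, with*

$$t_k|c_k|=\rho,\qquad\sum_{m\in B_k}\psi_m=0,\tag{7}$$

*such that on all of $\Omega$, for $k\in C$ and $m\in B_k$,*

$$V_k'=t_kV_k,\qquad\varphi_k'=\sigma\varphi_k+\gamma_k,\qquad\zeta_m'=c_k\zeta_m^\sigma+\psi_m(V_k).\tag{8}$$

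*Conversely, every choice of centers and of $\sigma,\rho,t_k,c_k,\psi_m$ obeying (7) arises from an equivalence, provided that $\zeta'_m\neq0$ on $\Omega$ at the new leaves.*

*Proof. Step 1: reduction.* Start from any piece in $\Omega$. Apply Lemma 3 repeatedly, shrinking the piece, until only the cluster of $h$ remains. Each removed cluster has the same parent in both systems, which proves the claim about the trees. We obtain (4) and (5) for every $k\in C\setminus\{h\}$, where (5) includes the meters $l^*$ added for the children $l\in C$ of $k$. We also obtain $V_k'=t_kV_k$ whenever $k$ has a child in $C$.

*Step 2: a parent and a child constrain each other.* Suppose that (5) holds at $k$, and let $l\in C$ be a child of $k$. By (4),

$$L_k(V_k)\zeta_{l^*}+\psi_{l^*}(V_k)=-a_l'\,r_l(V_l)\,e^{-\mathrm j(\sigma_l\varphi_l+\gamma_l(V_l))}.$$

The pair $(V_k,\zeta_{l^*})$ fills an open set, and the right side depends only on $\zeta_{l^*}$. So $L_k$ and $\psi_{l^*}$ are constant. The modulus of the right side depends only on $|\zeta_{l^*}|$, so $\psi_{l^*}=0$. It follows that $r_l(V_l)=t_lV_l$, that $\gamma_l$ is constant, and that $\sigma_l$ is the orientation of $L_k$. By (6) applied to $l$, the map $L_l$ is constant too.

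*Step 3: the bus next to the substation.* As the depth is at least four, $h$ has a child $k\in C$ that has a child in $C$. By Steps 1 and 2, $V_k'=t_kV_k$ and $L_k$ is constant, so $\gamma_k$ is constant by (6). Thus $\zeta'_{k^*}=L\zeta_{k^*}$ for a constant similarity $L$.

In the final system, let $s$ be the sum of the $\zeta_m$ over $m\ne k^*$. Then (3) reads $\zeta_{k^*}+s=a_he^{\mathrm j\varphi_h}$. Fix $V_h$ and these $\zeta_m$, which also fixes $s'$, and vary $\varphi_h$. The point $\zeta'_{k^*}=L\zeta_{k^*}$ traces an arc of a circle centered at $-Ls$. It also satisfies $|\zeta'_{k^*}+s'|=|a_h'|$. Hence $s'=Ls$.

Since the $\zeta_m$, $m\ne k^*$, vary independently, (5) holds at $h$ with $L_h=L$. Consequently $\varphi_h'=\sigma\varphi_h+\gamma_h$, where $\sigma$ is the orientation of $L$ and $\gamma_h$ is constant.

Step 2 now applies to every parent and child in $C$. Every $L_k$ is therefore a constant map $z\mapsto c_kz^\sigma$, with one common $\sigma$, and (8) holds on the piece. The $\psi_m$ in a cluster sum to zero because $Z_k'=L_kZ_k$ and all $\psi_{l^*}$ vanish. With $p=p(k)$ and $t_0=1$, the identities $Z_k'=L_kZ_k$ and $\zeta'_{k^*}=L_p\zeta_{k^*}$ give

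$$a_k'e^{\mathrm j\gamma_k}=\frac{c_ka_k^\sigma}{t_p},\qquad a_k'e^{-\mathrm j\gamma_k}=\frac{c_pa_k^\sigma}{t_k},\tag{9}$$

the second only for $k\ne h$. Comparing moduli yields $t_k|c_k|=t_p|c_p|$, which proves (7).

*Step 4: extension to $\Omega$.* So far (8) holds locally on a dense open subset of $\Omega$. The continuous function $\partial\varphi_h'/\partial\varphi_h$ equals $\pm1$ there, so it is a constant $\sigma$ on $\Omega$. The $C^1$ functions $V_k'/V_k$ and $\varphi_k'-\sigma\varphi_k$ have zero differential on a dense set, so they are constant. Then (9) fixes $c_k$. Likewise, $\zeta_m'-c_k\zeta_m^\sigma$ has zero partial derivative in every coordinate except $V_k$. By convexity it is a function of $V_k$.

*Converse.* Under (7), the two right sides of (9) have equal modulus, so (9) can be solved for $a_k'$ and $\gamma_k$. Then (8) carries (3) into its primed version. The diagonal of $Y'$ and the nonzero admittances of its leaf lines can be chosen freely. □

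At a non-leaf bus that feeds no leaf, Theorem 1 reads

$$V_k'=t_kV_k,\qquad S_k'=\rho e^{\mathrm j\theta_k}S_k^\sigma+d_kV_k^2\tag{10}$$

for constants $\theta_k$ and $d_k$. However nonlinear the key is, it hides only a voltage unit, a rotation of the power plane and a constant-impedance load, besides the global $\rho$ and $\sigma$. The angles $\varphi_k$, $k\in C$, are never broadcast, yet they are revealed up to offsets and a common sign.

For keys that treat each quantity separately, almost nothing remains.

**Corollary 1.** *Under Assumption 1, suppose that both explanations encrypt $P$, $Q$ and $V$ separately by increasing maps. Then $T'=T$, and $S_m'=\rho S_m$ and $V_m'=t_mV_m$ at every bus. If both feeders are shunt-free, then $V'=V$ and $Y'=\rho Y$.*

*Proof.* Each $g_m$ also acts separately by increasing maps. If a center $k$ of $T$ were a leaf of $T'$, its new voltage would be proportional to $|c_k\zeta_k^\sigma+\psi_k(V_k)|$. This is not a function of $V_k$ alone, so $T'=T$.

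At a leaf $m\in B_k$, the voltage $V_m'=|c_k\zeta_m^\sigma+\psi_m(V_k)|/|a_m'|$ must depend only on $|\zeta_m|$. So $\psi_m=0$, and then $\psi_k=0$ by (7). It follows that $V_m'=t_mV_m$ with $t_m=|c_ka_m/a_m'|$, and that $\varphi_m'=\sigma\varphi_m+\gamma_m$. Hence $K_m'=c_mK_m^\sigma$ with $|c_m|=t_k|a_m'/a_m|=\rho/t_m$.

Thus (10) holds at every bus, and each $x_m$ fills an open set. The separate, increasing form of $g_m$ forces $d_m=0$, $\sigma=1$ and $e^{\mathrm j\theta_m}=1$.

Now $v_m'=D_mv_m$ for constants $D_m\ne0$, with $D_0=1$. Comparing coefficients in $S'=\rho S$ gives $\bar D_mY'_{ml}D_l=\rho Y_{ml}$ for $m\ge1$. If both matrices have zero row sums, then $\sum_lY_{ml}(D_l^{-1}-D_m^{-1})=0$ for $m\geq1$. Working upward from the leaves gives $D_m=D_{p(m)}$, so every $D_m$ is $1$. □

The framework of [1] also permits keys that mix the buses of one region. Such keys can hide much more.

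**Proposition 1.** *Let bus $k$ have parent $p\ne0$ and exactly one child $l$. Consider a point where $a_ke^{\mathrm j\varphi_k}$ and $a_le^{-\mathrm j\varphi_l}$ are linearly independent over $\mathbb R$. There is a neighborhood of $x_k$ such that each of its $C^1$ self-diffeomorphisms $\chi$ extends to a local diffeomorphism of $(x_p,x_k,x_l)$ that preserves $M_Y$.*

*Proof.* Near the point, (1) at $k$ determines $(\varphi_k,\varphi_l)$ smoothly from $(V_p,V_l,K_k)$. Keep $V_p$ and $V_l$, put $x_k'=\chi(x_k)$, and compute $\varphi_k',\varphi_l'$ from $(V_p,V_l,K_k')$. Add $a_k(V_k'e^{-\mathrm j\varphi_k'}-V_ke^{-\mathrm j\varphi_k})$ to $K_p$, and add $a_l(V_k'e^{\mathrm j\varphi_l'}-V_ke^{\mathrm j\varphi_l})$ to $K_l$. This map is triangular, hence a diffeomorphism. It preserves (1), since $V_k,\varphi_k,\varphi_l$ occur at no other bus. □

Under a key that mixes these three buses, power flow consistency therefore determines $x_k$ only up to an arbitrary local diffeomorphism.

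## VI. Practical Implementation

Theorem 1 uses the whole set of broadcasts. This section treats the mask of [1] with finitely many snapshots. All feeders are now shunt-free and may have any depth. With $w_k=-a_k$,

$$S_k=w_kV_k\big(V_k-V_{p(k)}e^{\mathrm j\varphi_k}\big)+\sum_{l:\,p(l)=k}w_lV_k\big(V_k-V_le^{-\mathrm j\varphi_l}\big).\tag{11}$$

The agent receives $\tilde S_k=S_k+b_k$ and $\tilde V_k=V_k+\beta_k$. An *explanation* is a shunt-free feeder and a mask $(b,\beta)$ consistent with the snapshots. "Almost every" refers to Lebesgue measure.

### A. The Decoding Algorithm

Let $m$ be a leaf with parent $k$, and write $U=\tilde V_m$ and $W=\tilde V_k$. By (11),

$$|\tilde S_m-q(U)|^2=|w_m|^2(U-\beta_m)^2(W-\beta_k)^2,\qquad q(U)=b_m+w_m(U-\beta_m)^2.$$

So $|\tilde S_m|^2$ is a linear combination of the seventeen monomials

$$\tilde P_mU^i,\ \ \tilde Q_mU^i,\ \ WU^i,\ \ W^2U^i\quad(0\le i\le2),\qquad U^i\quad(0\le i\le4).\tag{12}$$

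The coefficients of $\tilde P_mU^i$ and $\tilde Q_mU^i$ are those of $2\operatorname{Re}q$ and $2\operatorname{Im}q$. They give $w_m$, $\beta_m$ and $b_m$. The coefficient of $WU^2$ is $-2|w_m|^2\beta_k$, which gives $\beta_k$.

**Algorithm 1** Mask removal from eighteen snapshots

1. **while** at least two of the buses $1,\dots,n$ remain **do**
2. &emsp;find remaining $m\ne k$ such that $|\tilde S_m|^2$ lies in the span of (12) on the snapshots
3. &emsp;set $p(m)=k$, and read off $w_m,b_m,\beta_m,\beta_k$
4. &emsp;in each snapshot, compute $V_m$, $V_k$, and then $\varphi_m$ from (11)
5. &emsp;subtract $w_mV_k(V_k-V_me^{-\mathrm j\varphi_m})$ from $\tilde S_k$, and delete $m$
6. **end while**
7. join the last bus to $0$, fit the eleven monomials without $W$, and read off its $w,b,\beta$

**Theorem 2.** *For every shunt-free feeder, every mask and almost every eighteen operating points, Algorithm 1 returns the tree, the admittances and the mask. It needs $O(n^2)$ linear systems of size at most $18\times17$.*

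*Proof.* Suppose that $m$ is not a leaf with parent $k$. Then $(S_m,V_m,V_k)$ fills an open subset of $\mathbb R^4$. Indeed, if $m$ has a child, two angles generically move $S_m$ with rank two. If $m$ is a leaf, its parent is neither $0$ nor $k$, and $(V_{p(m)},\varphi_m)$ moves $S_m$ with rank two.

Hence $|\tilde S_m|^2$ and the monomials (12) are eighteen linearly independent analytic functions of $u$. Their determinant at eighteen points is a nonzero analytic function. So the test in line 2 rejects the pair almost everywhere.

Suppose that $m$ is a leaf with parent $k$. The pair passes the test. For fixed $(U,W)$, the value $\tilde S_m$ traces a circle, and $(U,W)$ fills an open set. So the seventeen monomials are linearly independent, and almost everywhere the fitted coefficients are the true ones. The same argument, without $W$, covers line 7.

After line 5, the data are those of the feeder without $m$, with the same mask on the remaining buses. Only finitely many subtrees and pairs occur, so induction proves correctness. Each deletion requires new tests only for the pairs $(k,\cdot)$, which gives the count. □

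### B. The Exact Number of Snapshots

There are $5n$ real unknowns, and each snapshot imposes $n$ equations. The next theorem shows that one snapshot beyond this count is both sufficient and necessary.

**Theorem 3.** *Fix any feeder tree with $n\ge2$ and any mask. Take $\tau$ snapshots, and let the explanations range over all trees.*

*(a) If $\tau\le4$, there is a continuum of explanations for almost every $(w,u^1,\dots,u^\tau)$.*

*(b) If $\tau=5$, there are finitely many explanations almost everywhere, and at least two on a nonempty open set.*

*(c) If $\tau=6$, the explanation is unique almost everywhere.*

*Proof.* See Appendix C. □

## VII. An Illustrative Case

We apply the results to the 33-bus feeder [2] used in [1], assuming that all injections vary freely. No simulation is involved. In the usual numbering its leaves are buses 18, 22, 25 and 33, each with its own parent. So there are 28 clusters, and 24 of them are single buses.

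Under arbitrary bus-wise keys, exactly 16 labeled trees are consistent with the broadcasts. All 28 cluster voltages are revealed up to scale, and (10) holds at 24 buses. Under increasing scalar keys, and knowing that there are no shunts, the agent determines the tree, all voltages and all injections up to the factor $\rho$. With the five-minute slots of [1], the eighteen snapshots of Algorithm 1 take ninety minutes to collect, whatever the size of the feeder.

## VIII. Conclusion

With exact and sufficiently varied data from a radial feeder of depth at least four, a time-invariant bus-wise key hides only the transformations of Theorem 1. The additive mask protects the injections in the linearized model, but six generic snapshots remove it on a shunt-free AC feeder. A design that keeps time-invariant keys should therefore mix several buses. Two-bus keys, meshed networks, buses with fixed injections and noisy data remain open.

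## Appendix A
## Proof of Lemma 1

*(a)* Let $m\in B_l$ with $l\ne k$. If $k$ is terminal and $l=p(k)$, then $|Z_k|=|a_k|V_l$, so $dV_l$ lies in both spaces.

Consider the other cases. The space $\mathcal D(B_k)$ is spanned by $dV_k$, $dZ_k$ and the differentials of $|B_k|-1$ coordinates $\zeta$. None of $V_k,Z_k,V_l,\zeta_m$ depends on those coordinates. So it suffices to show that $(V_k,Z_k,V_l,\zeta_m)$ has rank six. If $|B_l|\ge2$, we take $\zeta_m$ as a coordinate. If $|B_l|=1$, then $\zeta_m=Z_l$, and $l$ has a child $l^+\in C$.

Let $k$ be terminal. Then $p(k)\notin\{0,l\}$, and $(V_k,Z_k)$ is equivalent to the coordinates $(V_k,V_{p(k)},\varphi_k)$. The voltage $V_l$ is a further coordinate. Either $\zeta_m$ is also a coordinate, or it is moved with rank two by $\varphi_l$ and $\varphi_{l^+}$, neither of which is $\varphi_k$.

Let $k$ be non-terminal. Two angles move $Z_k$ with rank two and fix all voltages, which settles the case $|B_l|\ge2$. If $|B_l|=1$, the rank claim is symmetric in $k$ and $l$, so we may assume that $l$ is not an ancestor of $k$. Then $(V_{l^+},\varphi_{l^+})$ moves $Z_l$ with rank two and fixes $V_k,V_l,Z_k$.

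*(b)* Meters in $B_k$ share $dV_k$. Suppose that $m_1\in B_k$ and $m_2\in B_l$, $k\neq l$, share a nonzero differential. Then (a) gives both $l=p(k)$ and $k=p(l)$, which is impossible. □

## Appendix B
## Proof of Lemma 2

Identify $\mathbb C$ with $\mathbb R^2$, and define the radial function $\Phi$ by $\Phi(\zeta+\xi)=\frac12|G(\zeta)+F(\xi)|^2$. Differentiation gives

$$\nabla\Phi(\zeta+\xi)=DG(\zeta)^\top\big(G(\zeta)+F(\xi)\big)=DF(\xi)^\top\big(G(\zeta)+F(\xi)\big).\tag{13}$$

The middle expression is $C^1$ in $\xi$. So $\Phi$ is $C^2$, and its Hessian is the invertible matrix $H(\zeta+\xi)=DG(\zeta)^\top DF(\xi)$.

Fix $s_0=\zeta_0+\xi_0$, and put $E(y)=H(s_0+y)H(s_0)^{-1}$. The product form of $H$ gives $E(y+z)=E(y)E(z)$ for small $y,z$. Since $E$ is continuous, $E(y)=\exp(y_1X_1+y_2X_2)$ for commuting matrices $X_1,X_2$. Thus the germ of $H$ at $s_0$ extends to an analytic, everywhere invertible function $\hat H$ on $\mathbb R^2$.

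As $\Phi$ is radial, $\hat H(Rs)=R\hat H(s)R^\top$ for $s$ near $s_0$ and rotations $R$ near the identity. By analyticity this holds for all $s$ and all rotations. Taking $R=-I$ shows that $\hat H$ is even. Hence $0=\partial_i\hat H(0)=X_i\hat H(0)$, and $X_1=X_2=0$.

So $H$ is constant, symmetric and commutes with rotations, which means $H=\kappa I$ with $\kappa\neq0$. Consequently $DG$ and $DF$ are constant. Since $G+F$ fills an open set, (13) gives $DG=DF=:L$, and $L^\top L=\kappa I$.

Finally, write $G(\zeta)+F(\xi)=Ls+z_0$ with $s=\zeta+\xi$. The gradient $\nabla\Phi(s)=\kappa s+L^\top z_0$ is parallel to $s$ on an open set. Thus $z_0=0$. □

## Appendix C
## Proof of Theorem 3

We use Sard's theorem and two standard facts [16]: a discrete semialgebraic set is finite, and a semialgebraic set with empty interior is null. Angles are represented by $e^{\mathrm j\varphi}$.

Let $\Psi_T$ map $(w,b,\beta,u^1,\dots,u^5)$ to the five masked snapshots. It is analytic and semialgebraic, its domain is connected, and its domain and target both have dimension $15n$. Changing the mask only translates the data, so the number of explanations does not depend on the true mask.

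*The Jacobian is not identically zero.* Let $\Psi^\varepsilon$ be obtained by multiplying the sum over children in (11) by $\varepsilon$. For $\varepsilon>0$, it becomes $\Psi_T$ when $w_k$, $b_k$ and the outputs $\tilde S_k$ are multiplied by $\varepsilon^{\operatorname{depth}(k)}$. So it suffices to find a regular point of $\Psi^0$.

The fifteen outputs of bus $k$ under $\Psi^0$ depend only on its own fifteen variables and on the five values of $V_{p(k)}$. The Jacobian is therefore block triangular.

Consider a kernel vector of one diagonal block. Drop the index $k$, write $V_p$ for the parent voltage, and put $\delta w=\eta w$, $\delta b=\nu w$, $\delta\beta=-\mu$. The voltage outputs force $\delta V=\mu$ in every snapshot. Multiply the equation $\delta\tilde S=0$ by $e^{-\mathrm j\varphi}/w$. Its imaginary part determines $\delta\varphi$, and its real part is

$$\operatorname{Re}\big[e^{-\mathrm j\varphi}(\nu+2\mu V+\eta V^2)\big]=V_p\,(V\operatorname{Re}\eta+\mu).\tag{14}$$

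The block is nonsingular exactly when the five instances of (14) force $(\nu,\eta,\mu)\in\mathbb C^2\times\mathbb R$ to vanish.

For any fixed $V_p$, only the zero vector satisfies (14) for all $(V,\varphi)$, because the dependence on $\varphi$ forces $\nu+2\mu V+\eta V^2\equiv0$. Hence the five pairs $(V,\varphi)$ can be chosen in turn so that each raises the rank. Doing this from the root downward gives a regular point. By analyticity, $\Psi_T$ is a local diffeomorphism almost everywhere.

*Part (a).* Discarding snapshots shows that the $\tau$-snapshot map is a submersion almost everywhere. There its fibers have dimension $(5-\tau)n>0$. Distinct points of a fiber are distinct explanations, since the feeder, the mask and the data determine the operating points.

*Finiteness in (b).* The critical values of the maps $\Psi_{T'}$, over all trees $T'$, form a null set. Its preimage under $\Psi_T$ is also null. For all other data, each fiber of each $\Psi_{T'}$ is discrete and semialgebraic, hence finite.

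*Part (c).* Two different explanations cannot have masked manifolds that share an open piece. Otherwise we could choose eighteen points of that piece outside both exceptional sets of Theorem 2, and Algorithm 1 would return both explanations.

Now take five snapshots with finitely many explanations. For each wrong explanation, the sixth operating points consistent with it form a semialgebraic set with empty interior, hence a null set. Fubini's theorem gives (c).

*Non-uniqueness in (b).* Choose a leaf $m$, with parent $p\ne0$. Restrict all five snapshots to

$$V_mV_p\sin\varphi_m=1,\qquad0<\varphi_m<\pi.$$

This is a connected analytic set, parametrized by all variables except $V_m$. On it, replacing every $\varphi_m$ by $-\varphi_m$ and $b_m$ by $b_m-2\mathrm jw_m$ leaves $\Psi^0$ unchanged.

We claim that both points can be taken regular. Substitute $V_p=1/(V\sin\varphi)$ in (14), and suppose that the result holds for all $V>0$ and $\varphi\in(0,\pi)$. The coefficients of $V^{-1}$, $V^2$ and $V^0$ give in turn $\mu=0$, $\eta=0$ and $\nu=0$. So the block of $m$ is nonsingular somewhere on the restricted set.

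The other blocks involve neither $V_m$ nor $\varphi_m$, so each is also nonsingular somewhere on this set. By analyticity, all blocks are nonsingular at a common point. Changing the sign of $\varphi$ in (14) only conjugates $\nu$ and $\eta$, so the second point is regular too.

We thus have two regular points of $\Psi^0$ with the same image and different masks. By the implicit function theorem, for small $\varepsilon>0$ every point near the first has the same image under $\Psi^\varepsilon$ as some point near the second. Rescaling gives the required open set for $\Psi_T$. □
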